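# The limiting order of self-avoiding autocomplete is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order on candidates that emerges when the autocomplete model of Duchin and Tapp is repeatedly retrained on its own ballot distribution. For two candidates, they show that this order is given by the sign of a polynomial. We work with their self-avoiding generation rule and show that, for a certain fixed and very large number of candidates, no algorithm decides from a profile whether $A$ precedes $B$ in the limit. Our profiles have convergent orbits and ballots of length at most three, and they miss full circulation only because one candidate is never ranked last. For full-circulation profiles on the same candidates, we show that no finite system of polynomial sign tests gives the limiting order, and that it is undecidable whether $A$ precedes $B$ somewhere on a given line segment of succession matrices. Decidability for a single full-circulation profile remains open. Finally, we construct full-circulation profiles on $8K$ candidates in which a succession survives with weight at most the reciprocal of a tower of $K$ exponentials.

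## 1 Introduction

A ranked ballot can be read as a word in the candidates' names. The *succession matrix* of a preference profile records how often each name follows each other name, and a random walk with these weights produces new ballots. Duchin and Tapp [1] introduced this *autocomplete* model and asked what happens when it is retrained on its own output. Since a ballot cannot repeat a name, each round removes weight from the cycles of the matrix. The edges that survive in the limit define a partial order on the candidates.

There are two natural ways to look for that order:

- Reading it from the initial matrix by a formula; and
- Iterating numerically until the surviving edges are visible.

Both work well in the examples of [1]. We show that neither works in general. The reason is that a profile can be designed so that its vanishing edges run a computer program, and one particular edge survives exactly when the program halts.

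### 1.1 Related work

The closest work is [1]. It proves that all limit points are acyclic when every candidate is sometimes first and sometimes last. For two such candidates under the self-avoiding rule, it shows that the surviving direction is given by the sign of
$$\varphi_{AB}=\alpha_A^2m_{AB}-\alpha_B^2m_{BA},$$
where $\alpha$ denotes first-place shares. The same expression is offered as a heuristic for larger elections, and it is correct on 57 of 63 pairs in three Scottish contests. We know of no earlier hardness result for this limiting order. Riis [2] describes the fixed points of a related retraining process for $n$-gram text models, in which symbols may repeat.

Undecidability is known for many other dynamical systems. These include piecewise-linear maps [4, 5], polynomial differential equations [7] (recently with tolerance for continual small errors [8]), and chemical reaction networks [9]. Andrade, Frongillo, and Piliouras [10] prove it for replicator dynamics, while their discrete-time version simulates only bounded computations. In those settings one has wide freedom to design the equations. Here the update is fixed and discrete, the program must be stored in the initial condition, and the weights that store it drift as it runs. Moreover, the weights that we use as registers can only decrease.

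We borrow several ideas. Two banks of registers that update each other under a clock go back to Branicky [6]. Our clock is the heteroclinic cycle of May and Leonard [11]. The passage from piecewise-linear functions to positive polynomials is tropical dequantization [12], and unwanted cycles are lengthened with a voltage-graph cover [13]. Polynomial differential equations with iterated-exponential convergence times appear in work of Chen and Huang [15], by a different construction from our tower example.

### 1.2 Contributions

All results concern exact iteration, without sampling, under the self-avoiding rule SARW.

1. We describe a class of profiles whose iteration follows the cycles of the succession graph, up to a small relative error, for all time (§4).
2. For a fixed number of candidates, we prove that the limiting order is undecidable if one candidate is allowed never to be last (§3, §5).
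3. For full-circulation profiles on those candidates, we rule out every polynomial analogue of $\varphi_{AB}$ and prove undecidability for one-parameter families (§3).
4. We give full-circulation profiles whose surviving weights are non-elementarily small in the number of candidates (§6).

## 2 Preliminaries

**Profiles.** A *ballot* is a nonempty sequence of distinct candidates, and a *bullet vote* is a ballot of length one. A *profile* is a finite multiset of ballots in which all $m$ candidates appear. Place a symbol $\star$ at both ends of each ballot. The succession matrix $M=(m_{ij})$ gives the share, among ballots containing $i$, on which $j$ comes directly after $i$. Write $\alpha_i=m_{\star i}$ for the first-place shares and $T_i=m_{i\star}$ for the stopping weights.

A *cycle* is a simple directed cycle of positive-weight edges between candidates. As in [1], *full circulation* means that all $\alpha_i$ and $T_i$ are positive and every candidate lies on a cycle.

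**Iteration.** SARW starts at $\star$. From the current symbol $i$, it chooses $j$ among $\star$ and the unvisited candidates with probability proportional to $m_{ij}$. It ends on reaching $\star$, or if no choice has positive weight. Let $\Phi(M)$ be the succession matrix of the resulting ballot distribution. When the orbit $\Phi^n(M)$ converges to an acyclic matrix, we write $A\succ B$ if the limit has a positive-weight candidate path from $A$ to $B$.

**Counter machines.** A counter machine is a finite program that increments, decrements, and tests for zero finitely many nonnegative integer counters. We let the halting instruction repeat forever. Input $k$ means that the first counter starts at $k$ and the others at zero. By [3], we may fix a machine whose set $\mathcal K$ of halting inputs is undecidable.

**Notation.** We write $a\pm b$ for a number in $[a-b,a+b]$, and $a\asymp b$ if $a/b$ lies between two positive constants.

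## 3 Limiting orders

**Theorem 1 (Simulation).** *There are a number $m_0$ and an algorithm that, given $k\ge0$, produces a rational $\zeta_k>0$ and a rational line segment of matrices $M_{k,\zeta}$, $0\le\zeta\le\zeta_k$, on $m_0$ candidates including $A,B,O$, with the following properties.*

1. *For rational $\zeta$, one can compute a profile with succession matrix $M_{k,\zeta}$ and ballots of length at most three. Every candidate lies on a cycle and is sometimes first, every candidate other than $O$ receives bullet votes, and $T_O=\zeta$. In particular, there is full circulation when $\zeta>0$.*
2. *Under SARW, the orbit of each $M_{k,\zeta}$ converges to an acyclic matrix.*
3. *If $k\in\mathcal K$, then $A\succ B$ for $\zeta=0$ and for all sufficiently small $\zeta$. If $k\notin\mathcal K$, then $A\succ B$ fails for every $\zeta$.*
4. *Each entry is affine in $\zeta$, with coefficients that are fixed finite sums of terms $c\,2^{f(k)}$, where $f$ is a polynomial.*

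The proof is in §5. We first record what the theorem rules out.

**Corollary 2.** *Consider SARW on $m_0$ candidates.*

1. *No algorithm decides from a profile whether $A\succ B$, even if its orbit converges, its ballots have length at most three, and all but one candidate receive bullet votes. Nor is there a computable positive lower bound for the nonzero limiting weights of such profiles.*
2. *Given a half-open rational segment of full-circulation matrices with convergent orbits, no algorithm decides whether $A\succ B$ somewhere on it.*
3. *No finite Boolean combination of polynomial inequalities in the entries of $M$, even with arbitrary real coefficients, characterizes $A\succ B$ among full-circulation profiles with convergent orbits.*

*Proof.* The two undecidability claims follow by taking $\zeta=0$ and $0<\zeta\le\zeta_k$. In the construction, $AB$ is the only candidate edge out of $A$, and its weight is non-increasing. Given a computable lower bound, we could therefore decide $\mathcal K$ by running the machine and the iteration together, until the machine halts or $m_{AB}$ falls below the bound.

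For the last claim, evaluate a polynomial at $M_{k,\zeta}$ and expand in powers of $\zeta$. Each coefficient is a finite sum of terms $c\,2^{f(k)}$, so its sign is eventually constant in $k$. The verdict of a finite system of sign tests, for sufficiently small rational $\zeta>0$, is then eventually independent of $k$. But $\mathcal K$ is neither finite nor cofinite. ∎

## 4 Circuits

**Definition 3 (Circuit).** A *circuit* is a transition matrix of the following shape.

- Candidates come in pairs $a_e,b_e$ with equal first-place shares. The edge $e=a_eb_e$ is a *switch*, of weight $x_e>0$. It is the only candidate edge out of $a_e$ and the only one into $b_e$.
- There may also be a *pump*, consisting of three more candidates $O,U,V$. The edges $OU$ and $OV$ are the only candidate edges out of $O$ and the only ones into $U$ and $V$. We put $X=m_{OV}>0$ and $S=X+T_O$.
- Call $O$ and the $a_e$ *tails*, and call $U,V$ and the $b_e$ *heads*. Every other candidate edge, called a *wire*, runs from a head to a tail.

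All first-place shares are positive, and every cycle contains at least two switches.

Along an orbit, let $[C]$ be the product of the *initial* wire weights on a cycle $C$ and the *current* weights $x_e$ and $X$ on it. The edge $OU$ counts as $1$. Let $\Delta$ denote the change in one iteration.

**Proposition 4 (Circuit equations).** *Fix $0<\varepsilon\le10^{-3}$, a circuit graph, and first-place shares. There is $\eta>0$ such that, for any initial wire weights in $(0,\eta]$, there is $\delta>0$ with the following property. If initially $S$ and all $x_e$ are at most $\delta$, then the orbit converges to an acyclic matrix, and at every step*
$$\Delta x_e=-(1\pm\varepsilon)\sum_{C\ni e}[C],\tag{1}$$
$$\Delta X=(1\pm\varepsilon)\frac XS\,\frac{\alpha_U}{\alpha_O}\sum_{C\ni OU}[C]\;-\;(1\pm\varepsilon)\frac{\alpha_V}{\alpha_O}\sum_{C\ni OV}[C].\tag{2}$$
*If the initial matrix is rational, it comes from a computable profile in which every candidate other than $O$ receives bullet votes. Its ballots have length at most three, and at most two if there is no pump.*

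The idea is that a head can precede its own tail only by being ranked first. A walk that starts at $b_e$ and comes around to $a_e$ must stop, which lowers $x_e$. If $T_O=0$, a walk that starts at $U$ and comes around to $O$ cannot stop. It is forced to $V$, which raises $X$. The proof is in Appendix A.

Equation (1) says that a cycle takes about the same amount from each of its switches. A heavy switch can therefore wear down a light one while hardly changing itself. A clock needs such influence to run in a circle, and the pump supplies the one link from light to heavy.

## 5 Simulating a counter machine

The supporting statements in this section are proved in Appendix B.

### 5.1 The program

Our arithmetic will be accurate only up to constant factors. We therefore store the counters in logarithms of ratios of weights, using a unit that doubles at each step.

**Lemma 5.** *There are nonzero homogeneous polynomials $Q_0,\dots,Q_d,H$ in $z_0,\dots,z_d$, with nonnegative integer coefficients and a common degree $D\ge3$, and functions $v_i(k)$, each identically $0$, $1$, or $k$, with $v_0=0$, for which the following holds.*

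*Given $C\ge1$, let $c_1$ be sufficiently large, independently of $k$. Let $z^{(0)},z^{(1)},\dots$ be a finite or infinite sequence of positive vectors with*
$$\frac{z_i^{(0)}}{z_0^{(0)}}=2^{c_1(k+1)v_i(k)},\qquad \frac1C\le\frac{z_i^{(j+1)}Q_i(z^{(j)})}{z_0^{(j+1)}Q_0(z^{(j)})}\le C.$$
*Then $\log_2\big(H(z^{(j)})/Q_0(z^{(j)})\big)$ is at least $c_12^{j-2}$ if the machine on input $k$ has halted after $j$ steps, and at most $-c_12^{j-2}$ otherwise.*

### 5.2 The circuit

Put $\Lambda=80D$ and $N=1800\Lambda^2$. Choose a small absolute constant $\varepsilon$, and then a rational $\theta>0$ that is small in terms of $\varepsilon$ and $N$. Put $\theta_\ell=\theta^{5-\ell}$ for $\ell=1,2,3$. Besides $X$, we use the following variables:

- *slow* variables, namely $\sigma_0$ and three further groups of sizes $N,N,N-1$, whose products are $\Pi_1,\Pi_2,\Pi_3$;
- *clock* variables $g_1,g_2,g_3$;
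- two banks of *registers*, $y=(y_0,\dots,y_d)$ and $z=(z_0,\dots,z_d)$;
- *output* variables $q,w$.

The design is recorded in the polynomial
$$
\begin{aligned}
W={}&\sum_{\sigma\text{ slow}}\frac{\sigma^{N+1}}{N(N+1)}
+\frac{\sigma_0^{N-1}}N\left(\sum_{\ell=1}^3\frac{g_\ell^2}{2\theta_\ell}+\frac{3\Lambda}2\Big(\frac{g_1g_2}{\theta_2}+\frac{g_2g_3}{\theta_3}\Big)\right)\\
&+\theta\,\Pi_1g_1+X\Pi_2+\frac{3\Lambda}{2N\theta}X\Pi_3g_3\\
&+\sum_i\Big(y_i^2Q_i(z)+z_i^2Q_i(y)+y_i^{N/3+1}+z_i^{N/3+1}\Big)\\
&+\frac7{10}\,\sigma_0^{N-1}\sum_i\left(y_i\frac{g_1}{\theta_1}+z_i\Big(\frac{g_2}{\theta_2}+\frac{g_3}{\theta_3}\Big)\right)\\
&+\tfrac12q^2+2qw+q\,y_0H(z).
\end{aligned}
$$
The first two lines make the clock. The third lets each bank write the other, the fourth lets the clock erase the banks in turn, and the fifth reads the answer. Every monomial has degree between $2$ and $N+1$. We say that a cycle *spells* the product of the variables on it.

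**Lemma 6 (Wiring).** *There are a finite group $\Gamma$ and a circuit graph with a pump and one switch $(x,\gamma)$ for each variable $x\ne X$ and each $\gamma\in\Gamma$. Left multiplication by $\Gamma$ preserves the graph, and:*

1. *The wires are partitioned among designated cycles, with one orbit of $|\Gamma|$ cycles spelling each monomial of $W$. The number of these through $(x,\gamma)$ is the exponent of $x$ in the monomial. The designated cycles through $OU$ are those spelling $\Pi_1g_1$.*
2. *Every other cycle spells a monomial of degree at least $N+2$, which contains $g_1$ if the cycle uses $OU$.*

Give $O$, $U$, and each other candidate first-place shares in the ratio $|\Gamma|:\theta^{-4}:1$. For a small rational $\kappa>0$, choose $\Gamma$-invariant rational wire weights at most $\eta$ so that their product around each designated cycle is $\kappa$ times the coefficient of its monomial. None of this depends on $k$.

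We assign time $t=t_0+\kappa n$ to the $n$th iterate and interpolate linearly. Define
$$\rho=t^{-1/N},\qquad p_\ell=\frac{g_\ell}{\theta_\ell\rho},\qquad r=\frac{\theta^3X}{g_1}.$$
Choose a large integer $c_1$, then a large integer $c_2$, and put $t_0=2^{Nc_2(k+1)^2}$. At time $t_0$, set every slow variable equal to $\rho$, and set
$$p_1=p_3=\tfrac12,\quad p_2=\rho^\Lambda,\quad r=1,\quad y_i=q=\frac1{t_0},\quad w=\frac1{20t_0},\quad z_i=\frac{2^{c_1(k+1)v_i(k)}}{t_0}.$$
Finally, set $T_O=\zeta\le\zeta_k:=X(t_0)/200$ and $m_{OU}=1-X-\zeta$. In the other candidate rows, the remaining weight goes to $\star$. This defines $M_{k,\zeta}$. Let $AB$ be one of the switches for $w$.

Proposition 4 applies when $c_2$ is large. Since $\Phi$ respects symmetries, all copies of a variable stay equal. For the rest of this section and in Appendix B, implied constants do not depend on $k,\zeta,c_1,c_2$ or on time.

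### 5.3 The clock and the registers

**Proposition 7 (Rates).** *For all $t\ge t_0$, each slow variable satisfies $\sigma^{-N}=(1\pm3\varepsilon)t$, and*
$$p_\ell\le2,\qquad r\le1.1,\qquad y_i,z_i\le\rho^3,\qquad q\le2/t.$$
*Each variable $x\neq X$ satisfies*
$$-\frac{x'}x=(1\pm2\varepsilon)\frac{\partial W}{\partial x}+O(\rho^{N+1}),\tag{3}$$
*where the error term is nonnegative.*

Note that $\rho^{N+1}=t^{-1-1/N}$ is integrable.

Call $[\tau,\tau']$ a *$y$-period* if $\tau'\le\tau^{400\Lambda^2}$ and, on every subinterval $[a,b]$,
$$\int_a^bp_1\frac{dt}t=(1\pm0.01)\log\frac ba+O(1),\qquad\int_a^b(p_2+p_3)\frac{dt}t=O(1).$$
Define *$z$-periods* by exchanging $p_1$ with $p_2+p_3$. A period is *complete* if $\tau'\ge\tau^{10D}$.

**Proposition 8 (Clock).** *If $\zeta=0$, there are times $t_0<t_1<\cdots$ such that $[t_j,t_{j+1}]$ is a complete $y$-period for even $j$ and a complete $z$-period for odd $j$. If $\zeta>0$, the same holds, except that the sequence may end with a possibly incomplete $y$-period. If it ends at time $\tau$, then*
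$$\int_\tau^b(p_2+p_3)\frac{dt}t\ge0.99\log\frac b\tau-O(1)\qquad\text{for all }b\ge\tau.$$

**Proposition 9 (Registers).** *Let $[\tau,\tau']$ be a $y$-period, and suppose that $y_i(\tau)\ge\tau^{-1}$ and $\tau^{-1}\le z_i(\tau)\le\tau^{-2/3}$ for all $i$. Then $z_i(t)\asymp z_i(\tau)$ throughout the period. If the period is complete, then*
$$y_i(t)\asymp\frac1{t\,Q_i(z(\tau))}\qquad\text{for }\sqrt{\tau'}\le t\le\tau',$$
*and the hypotheses hold at $\tau'$ with $y$ and $z$ exchanged. The symmetric statement holds for $z$-periods. At all times, $t\,y_iQ_i(z)\le2$ and $t\,z_iQ_i(y)\le2$.*

### 5.4 Reading the answer

*Proof of Theorem 1.* Parts 1 and 2 follow from Proposition 4, since every candidate lies on a designated cycle. Part 4 follows from the initial values. As $AB$ is the only candidate edge out of $A$, we have $A\succ B$ exactly when $\lim w>0$.

The hypotheses of Proposition 9 hold at $t_0$, and hence at the start of every period. Let $z^{(j)}$ be $z(t_j)$ for even $j$ and $y(t_j)$ for odd $j$. After each complete period, $z_i^{(j+1)}Q_i(z^{(j)})\asymp1/t_{j+1}$, so Lemma 5 applies. Put $\psi=t\,y_0H(z)$.

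*Suppose $k\notin\mathcal K$, and let $\zeta$ be arbitrary.* During a $y$-period,
$$\psi\le2H(z)/Q_0(z)=O(2^{-c_1/4}).$$
If that period ends at $\tau$, it is followed by a $z$-period or by the final half-line of Proposition 8. In either case, (3) and the fourth line of $W$ give $z_i(t)=O\big(z_i(\tau)(\tau/t)^{2/3}\big)$ there. Since $D\ge3$ and $y_0$ is non-increasing, $\psi(t)=O(\psi(\tau))$. For large $c_1$ we thus have $\psi\le0.01$ at all times.

By (3), the quantities $\hat q=tq$ and $\hat w=tw$ satisfy
$$t\frac{\hat q'}{\hat q}=1-(1\pm2\varepsilon)(\hat q+2\hat w+\psi)-O(\rho),\qquad t\frac{\hat w'}{\hat w}\le1-2(1-2\varepsilon)\hat q.$$
They start in the region $\hat q\ge2/3$, $\hat w\le1/10$. In this region $\hat w$ decreases, and $\hat q$ increases when it equals $2/3$. So they never leave it, and $w\to0$.

*Suppose $k\in\mathcal K$ and $\zeta=0$.* By Lemma 5 and Proposition 9, the minimum $\psi_j$ of $\psi$ on $[\sqrt{t_{j+1}},t_{j+1}]$ tends to infinity along even $j$. Since $-q'/q\ge\psi/(2t)$, for large even $j$ we get
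$$q(t_{j+1})\le t_{j+1}^{-\psi_j/4}\le t_{j+3}^{-2}.$$
As $q$ is non-increasing, $q(t)\le t^{-2}$ for all large $t$. Hence $-w'/w=O(q+\rho^{N+1})$ is integrable, and $\lim w>0$.

*Finally, let $k\in\mathcal K$ and let $\zeta$ be small.* Every cycle through a copy of $w$ passes through a copy of $q$. By (1), the total future loss of $w$ is at most $2|\Gamma|$ times the present value of $q$. So $w$ survives if $w>2|\Gamma|q$ at some iterate. This happens when $\zeta=0$. Each fixed iterate is continuous in $\zeta$ at $0$, since $X>0$ keeps the denominators in the pump row positive. So it also happens for all small $\zeta$. ∎

## 6 Small surviving weights

Duchin and Tapp report one edge whose computed limiting weight, about $8\times10^{-10}$, is too small to classify with confidence. Our next result shows how severe this difficulty can be under full circulation. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(K+1)=e^{\operatorname{tow}(K)}$.

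**Theorem 10 (Small weights).** *For each $K\ge1$ there is a full-circulation profile with $8K$ candidates, ballots of length at most two, and $2^{2^{O(K)}}$ voters, whose SARW orbit converges and has a limiting succession weight in the interval $(0,\,1/\operatorname{tow}(K)]$.*

The profile is a circuit with $K$ levels and no pump. Each level has a switch that wears down all higher levels until it is itself removed by a very light cycle. The resulting delay costs one exponential per level. Details are in Appendix C.

## 7 Conclusion

The two-candidate solution of [1] does not extend to all numbers of candidates. Under SARW on $m_0$ candidates, no polynomial criterion describes the limiting order of full-circulation profiles, and allowing one zero stopping weight makes the order undecidable. These are worst-case constructions, and they do not conflict with the good performance of $\varphi_{AB}$ on real elections.

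We have not estimated $m_0$, which is enormous, and we have treated only SARW. The main remaining question is whether the limiting order of a single full-circulation profile is decidable. Our construction does not settle this, because a positive stopping weight at $O$ eventually disables the pump.

## Appendix A: Details on circuits

*Proof of Proposition 4.* SARW preserves first-place shares and creates no new candidate edges. We argue by induction along the orbit, assuming that so far $S\le\varepsilon/10$ and each wire is within a factor $1\pm\varepsilon/(10m)$ of its initial weight. Implied constants here do not depend on $\delta$.

**The equations.** The wires out of a head have total weight at most $2m\eta$. So the walk takes an available wire with probability between $1$ and $(1-2m\eta)^{-1}$ times its weight. Consequently a tail $a$ appears with probability between $\alpha_a$ and $\alpha_a+4m\eta$.

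For a head $b$ with tail $a$, let $\pi_b$ be the probability that $b$ is first, given that $a$ appears. This is the only way for $b$ to precede $a$. A walk that starts at $b$ finds no blocked edge at any tail other than $a$. Therefore, for small $\eta$,
$$\pi_b=(1\pm\varepsilon/4)\,\frac{\alpha_b}{\alpha_a}\sum_{\text{simple candidate paths }b\to a}(\text{weight of the path}).$$
Conditioning on the first candidate gives the exact updates
$$
\begin{aligned}
\Delta x_e&=-x_e\pi_{b_e},\\
\Delta X&=X\Big(\pi_U\frac{1-S}S-\pi_V\Big),\\
\Delta T_O&=T_O\Big(\pi_U\frac{1-S}S+\pi_V\frac X{1-X}\Big).
\end{aligned}\tag{4}
$$
Close each path into a cycle with the edge $ab$, recalling that $m_{OU}=1-S$. The true weight of a cycle $C$ is $(1\pm\varepsilon/4)[C]$, so (1) and (2) follow.

**The induction.** Let $\Omega=\sum_C[C]$. By (4), the pump row changes by $O(\Omega)$.

The step from a head $b$ differs from its row of $M$ only if an out-neighbor $a$ of $b$ precedes $b$. The ballot then contains a path from $a$ to $b$, which the wire $ba$ closes into a cycle. Each step has probability at most twice its weight, unless the walk starts at $U$ and reaches $O$, and this exception has probability $O(\Omega)$. Summing over paths, the event in question has probability $O(\Omega)$. On that event, each wire out of $b$ is still taken with probability at most twice its weight. As $b$ appears with probability at least $\alpha_b$, each wire changes by a factor $1+O(\Omega)$.

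Every cycle contains a switch, so (1) shows that the sum of $\Omega$ over the steps so far is at most $2m\delta$. For small $\delta$ this closes the induction. It also shows that the changes in all entries are summable and that $\Omega\to0$. Thus the orbit converges, and its limit is acyclic.

With no pump and equal first-place shares, these estimates allow $\eta=\varepsilon/(100m^2)$. For fixed $\varepsilon$, they allow $\delta$ to be $2^{-O(m)}$ times the lightest wire.

**The profile.** Let $\widehat M$ be the candidate part of the initial matrix. The rows of $\widehat M^2$ sum to at most $m\eta$, so the equation $\mu=\alpha+\mu\widehat M$ has a rational solution with $0<\mu_i\le3$. Use the following ballot frequencies:

- $\mu_im_{ij}$ for $(i,j)$, where $i,j\ne O$;
- $\mu_im_{iO}$ for $(i,O,U)$;
- $\alpha_i-\mu_i(1-T_i)$ for $(i)$, where $i\ne O$;
- $\mu_OT_O$ for $(O)$, $\ \mu_OX$ for $(O,V)$, and $\alpha_O-\mu_OS$ for $(O,U)$.

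The two differences are positive for small $\eta$ and $\delta$. Candidate $i$ is first with frequency $\alpha_i$, and each succession $ij$ has frequency $\mu_im_{ij}$. Hence $i$ appears with frequency $\mu_i$, and the succession matrix is $M$. Clearing denominators gives the profile. ∎

## Appendix B: Details on the simulation

### B.1 The program

*Proof of Lemma 5.* Encode a configuration as a vector in $\mathbb R^d$ consisting of a $1$, the indicator vector of the current instruction, and the counter values. Let $(v_1(k),\dots,v_d(k))$ encode the initial configuration.

For $\xi\in\mathbb R^d$ with first coordinate $u$, put
$$\langle x\rangle=\max(0,\min(u,3x-u)).$$
Suppose that $u>0$ and that $\xi/u$ is within $1/3$ of a configuration in each coordinate. Then $\langle\xi_i\rangle$ is exactly $0$ or $u$, according as that coordinate of the configuration is zero or not. Every Boolean function of these bits can be expressed with $\min$, $\max$, and $x\mapsto u-x$.

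Define $F(\xi)$ by keeping $u$, replacing the instruction coordinates by the bits of the next instruction, adding the increment bit and subtracting the decrement bit in each counter coordinate, and then doubling the whole vector. Then $F(\xi)/(2u)$ is no farther from the next configuration, in the supremum norm, than $\xi/u$ is from the present one. Also put $f(\xi)=2\langle\xi_{\rm halt}\rangle-u$. This equals $u$ if the machine has halted and $-u$ if not.

Any function built from coordinates by addition, subtraction, and $\max$ is a difference of two maxima of integer linear forms. Such maxima are closed under addition. So we can write $F_i=f_0-f_i$ and $f=f_H-f_0$, where $f_0,\dots,f_d,f_H$ are maxima of integer linear forms.

Replace each form $\sum n_i\xi_i$ by $\prod(z_i/z_0)^{n_i}$ and each maximum by a sum. Then clear denominators with one common monomial of degree $D\ge3$. This gives $Q_0,\dots,Q_d,H$. For $\xi_i=\log_2(z_i/z_0)$, we have
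$$\log_2(Q_0/Q_i)=F_i(\xi)+O(1),\qquad\log_2(H/Q_0)=f(\xi)+O(1).$$

The given sequence therefore satisfies $\xi^{(j+1)}=F(\xi^{(j)})\pm E$ in each coordinate, where $E$ depends only on $C$ and the machine. Its first coordinates satisfy $u_0=c_1(k+1)$ and $u_j\ge2^j(u_0-E)\ge2^{j-1}u_0$. The counters grow by at most one per step. So step $j$ increases the distance of $\xi/u$ from the true configuration by at most $E(k+j+3)/u_{j+1}$. These increments sum to at most $8E/c_1<1/3$. By induction, $f(\xi^{(j)})$ is $u_j$ or $-u_j$ as appropriate, and the claim follows for large $c_1$. ∎

### B.2 Wiring

*Proof of Lemma 6.* Write each monomial as a cyclic word $R=e_1e_2\cdots$. For the second line of $W$, use the words $\circ\,\Pi_1g_1$, $X\Pi_2$, and $X\Pi_3g_3$, where $\circ$ is a new letter. Take the free group with one generator $h_{R,j}$ for each position of each word. Free groups are residually finite: any finite set of nontrivial elements stays nontrivial in some finite quotient [14]. Let $\Gamma$ be such a quotient for the nonempty reduced words of length at most $2N+2$.

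Make a switch $(e,\gamma)$ for each letter $e$ and each $\gamma\in\Gamma$. For each pair $(R,\gamma)$, wire the switches $(e_j,\gamma h_{R,j})$ into a designated cycle. Consider the bipartite incidence graph between switches and designated cycles. A closed non-backtracking walk in it reads a nonempty reduced word that is trivial in $\Gamma$, so its length exceeds $2N+2$. In particular, the designated cycles are simple and share no wires. Now merge all copies of $\circ$ into the edge $OU$ and all copies of $X$ into $OV$. This gives part 1.

Suppose a cycle avoids $O$ and has at most $N+1$ switches. It traces a closed walk of length at most $2N+2$ in the incidence graph, and the support of this walk is a tree. Each switch is visited once, so it is a leaf. Hence all the wires belong to one designated cycle.

A cycle through $O$ enters the first variable of $\Pi_1$ from $U$, or the first variable of $\Pi_2$ or $\Pi_3$ from $V$. A variable in one of these groups is wired only to copies of itself and to the next letter of its word. So the cycle contains every letter of that word, and its degree is at least $N+1$. With equality, it uses only wires of that word. Each switch on it lies on just one designated cycle for that word, so the cycle is designated. ∎

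### B.3 Rates

*Proof of Proposition 7.* Let $t_*$ be the first iteration time with $T_O\ge X/100$, or $\infty$ if there is none. Add to the list of bounds that $r\ge0.9$ for $t\le t_*$. All the bounds are strict at $t_0$. We derive the equations while the bounds hold, and then check that the equations keep them strict. Below, $o(1)$ refers to $t_0\to\infty$, and constants in $O(\theta)$ depend only on $N$.

**Undesignated cycles.** Such a cycle has degree at least $N+2$. After deleting any one variable from its monomial, the remaining product is $O(\rho^{N+1})$. This is clear if $w$ does not occur, since all other variables are $O(\rho)$. If $w$ occurs, each copy of it lies between two copies of $q$. After the deletion there remain a factor $q=O(\rho^N)$ and another factor different from $w$, which again suffices. Likewise, an undesignated cycle through $OU$ has $[C]=O(g_1\rho^{N+1})$.

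**Interpolation.** We have $g_1=O(S)$. Up to $t_*$ this follows from $r\ge0.9$. It persists afterwards because $T_O$ is non-decreasing and $g_1$ is non-increasing. By (4), every variable and $S$ change by a factor $1+o(1)$ in one step. Thus (1) and Lemma 6 give (3), and (2) gives
$$\frac{X'}X=(1\pm2\varepsilon)\frac{\theta^{-3}\Pi_1g_1}S-(1\pm2\varepsilon)\frac{\partial W}{\partial X}+O(\rho^{N+1}).$$

**The bounds.** The pure powers in $W$ give $(y_i^{-N/3})'\ge1$, $(z_i^{-N/3})'\ge1$, and $(1/q)'\ge1-2\varepsilon$. These preserve the bounds on $y,z,q$.

For a slow variable,
$$\frac{\partial W}{\partial\sigma}=\frac{\sigma^N}N+\frac{O(\theta)+o(1)}t.$$
So $(\sigma^{-N})'=1\pm2.5\varepsilon$, which preserves its bound. A product of $n\le N$ slow variables is therefore $(1\pm4\varepsilon)\rho^n$.

Put $s=(\log t)/N$ and read clock indices modulo $3$. Substituting in (3) gives
$$\frac d{ds}\log p_\ell=1-p_\ell-\Lambda_\ell\,p_{\ell+1}\pm0.01,\tag{5}$$
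where $\Lambda_1,\Lambda_2=(1\pm7\varepsilon)\frac32\Lambda$ and $\Lambda_3=(1\pm7\varepsilon)\frac32\Lambda r$. The remaining terms are $O(\theta)+o(1)$, because $\theta_\ell/\theta_{\ell+1}=\theta$. Equation (5) keeps $p_\ell<2$. It also gives $0\le-tg_1'/g_1\le(3+4\Lambda)/N<0.01$. With the equation for $X$, we obtain
$$t\frac{r'}r=(1\pm0.01)\frac{X/S}r-1\pm0.02.\tag{6}$$
This is negative at $r=1.1$. Up to $t_*$ we have $X/S\ge0.98$, so it is positive at $r=0.9$. ∎

We record two consequences for the clock. First, up to $t_*$ all three $\Lambda_\ell$ lie in $[\Lambda,2\Lambda]$, and $\Lambda_1,\Lambda_2$ always do.

Second, (4) shows that each step multiplies $T_O/X$ by at least $1+(1-o(1))\pi_V$, where $\pi_V\ge0.9\kappa/t$. After $t_*$ we therefore have $X/S=O\big((t_*/t)^{1/2}\big)$. By (6), $tr'\le2X/S-0.9r$, so $r=O\big((t_*/t)^{1/2}\big)$ as well. Hence
$$\int_{t\ge t_*}\Lambda_3\,ds=O(1).\tag{7}$$

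### B.4 The clock

*Proof of Proposition 8.* We work in the time $s$. By (5), every $\log p_\ell$ has derivative at most $1.01$ and at least $-5\Lambda$. We use two observations.

**(a)** If $p_\ell$ is bounded below and $\int\Lambda_\ell p_{\ell+1}\,ds=O(1)$ on an interval, then integrating (5) gives $\int_Ip_\ell\,ds=(1\pm0.01)|I|+O(1)$ on each subinterval $I$.

**(b)** If $\log p_\ell$ has derivative at least $1/2$ on an interval, apart from a term of bounded integral, then $\int p_\ell\,ds=O(1)$ there. Indeed, $p_\ell$ decays exponentially backwards from the right endpoint.

**Phases before $t_*$.** Let $a,b,c$ denote $p_{\ell-1},p_\ell,p_{\ell+1}$. A *phase with resident $b$* begins at a time $s_i$ when $b=1/2$, $a$ is at least a fixed positive constant, and $c=e^{-B_i}$ with $B_i$ large. Initially this holds with resident $p_1$ and $B_0=\Lambda s_0$.

Let $s'$ be the first time at which $c$ reaches $\beta=1/(5\Lambda)$. Until then, the derivative of $\log b$ is at least $0.09$ whenever $b\le1/2$, so $b\ge1/2$. Hence $\log a$ has derivative at most $-\Lambda/3$, and $\int a\,ds=O(1)$. In turn, $\log c$ has derivative between $1/2-2\Lambda a$ and $1.01$. Thus
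$$B_i/1.01-O(1)\le s'-s_i\le2B_i+O(1),$$
and $\int c\,ds=O(1)$ by (b).

At $s'$ we have $a\le e^{-B_i}$, so $a$ remains negligible for any bounded time. Meanwhile $\log c$ has derivative at least $0.4$ until $c=1/2$. This occurs at a time $s_{i+1}=s'+O(1)$, which ends the phase. Throughout the phase, $b$ is at least a constant $\beta_0\le\beta$ that depends only on $\Lambda$. So (a) applies to $b$, and a phase with resident $c$ begins at $s_{i+1}$.

Writing $d_i=s_{i+1}-s_i$, we have shown that
$$B_i/2\le d_i\le3B_i,\qquad\Lambda d_i/4\le B_{i+1}\le6\Lambda d_i.$$
With $d_{-1}=s_0$, all ratios $d_i/d_{i-1}$ lie in $[\Lambda/8,18\Lambda]$. Summing gives
$$10D=\Lambda/8\le s_{i+1}/s_i\le19\Lambda.$$
Each phase of $p_1$ is therefore a complete $y$-period, and the next two phases together form a complete $z$-period. This proves the proposition if $t_*=\infty$, and in particular if $\zeta=0$. Otherwise, the integral estimates still hold on the part of the last phase that precedes $t_*$.

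**After $t_*$.** Let $\tilde t$ be the first time from $t_*$ on at which $\max(p_2,p_3)\ge\beta_0$.

If $\tilde t>t_*$, then the resident at $t_*$ is $p_1$, and its phase has not reached $s'$. Until $\tilde t$, the bound $p_1\ge1/2$ persists, $\log p_2$ has derivative at least $1/2$, and $\log p_3$ has derivative at least $1/2-2\Lambda_3$. By (a), (b), and (7), the integral estimates of this phase extend to $\tilde t$. Its total duration is still at most $3B_i$. So whenever the resident at $t_*$ is $p_1$, we obtain a last $y$-period ending at $\tilde t$. If the resident is $p_2$ or $p_3$, then $\tilde t=t_*$, and we end the sequence with the preceding $y$-period.

It remains to bound $\int(p_2+p_3)\,ds$ from $\tilde t$ on. Until $p_3$ reaches $\beta_0$, we have $p_2\ge\beta_0$ by (5) and $\int p_3\,ds=O(1)$ by (b). So (a) applies to $p_2$. Once $p_3$ reaches $\beta_0$, it is bounded below forever, by (7) and because $\log p_3+2\int\Lambda_3\,ds$ increases whenever $p_3<1/2$. From then on, (a) applies to $p_3$. Adding the estimates gives the final claim. ∎

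### B.5 The registers

*Proof of Proposition 9.* By (3), $(1/y_i)'\ge Q_i(z)/2$. Also, $Q_i(z)$ is non-increasing, and $1/y_i\ge t_0Q_i(z)$ at time $t_0$. Integrating gives $t\,y_iQ_i(z)\le2$. The bound $t\,z_iQ_i(y)\le2$ follows in the same way.

Write $|y|=\max_iy_i$. Equation (3) becomes
$$-\frac{y_i'}{y_i}=(1\pm2\varepsilon)\,y_iQ_i(z)+(1\pm7\varepsilon)\frac{0.7\,p_1}t+O\big(|z|^2|y|^{D-1}+|y|^{N/3}+\rho^{N+1}\big),\tag{8}$$
with a nonnegative error term. The same holds with $y$ and $z$ exchanged and with $p_2+p_3$ in place of $p_1$.

On a subinterval $[a,b]$ of a $y$-period, the integral of the clock term in (8) lies between $\frac23\log\frac ba-O(1)$ and $\frac34\log\frac ba+O(1)$. In particular,
$$y_i(t)=O\big(y_i(\tau)(\tau/t)^{2/3}\big).\tag{9}$$

**The bank $z$ is held.** In the equation for $z_i$, the clock term and $\rho^{N+1}$ have bounded integrals over the period. So do the other terms, by (9) and $D\ge3$:
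$$\int z_iQ_i(y)\,dt=O\big(\tau\,z_i(\tau)Q_i(y(\tau))\big)=O(1),$$
$$\int|y|^2|z|^{D-1}dt=O(\tau\cdot\tau^{-4/3}),\qquad\int|z|^{N/3}dt\le\tau^{400\Lambda^2}\tau^{-2N/9}=1.$$
Hence $z_i(t)\asymp z_i(\tau)$.

**The bank $y$ is written.** The error term of (8) also has bounded integral, by (9) and the bounds $|z|^2\le\tau^{-4/3}$ and $|y(\tau)|^{N/3}\le1/\tau$. Equation (8) can now be integrated as a linear equation for $1/y_i$, which gives
$$\frac1{y_i(t)}=O\left(\frac{(t/\tau)^{3/4}}{y_i(\tau)}+Q_i(z(\tau))\int_\tau^t(t/a)^{3/4}\,da\right)=O\Big(\tau^{1/4}t^{3/4}+t\,Q_i(z(\tau))\Big).$$
Since $Q_i(z(\tau))\ge\tau^{-D}$, the second term dominates once $t\ge\tau^{4D+1}$. In a complete period this includes all $t\ge\sqrt{\tau'}$. The matching lower bound on $1/y_i$ follows from $t\,y_iQ_i(z)\le2$, since $z$ is held.

Finally, $\tau^{-D}\le Q_i(z(\tau))=O(\tau^{-2})$ and $\tau^D\le(\tau')^{1/10}$. For large $t_0$, these give
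$$(\tau')^{-1}\le y_i(\tau')\le(\tau')^{-2/3}.$$
Also, $z_i(\tau')\asymp z_i(\tau)\ge1/\tau$ gives $z_i(\tau')\ge1/\tau'$. The hypotheses of the proposition contain no unspecified constants, so the implied constants do not accumulate from period to period. ∎

## Appendix C: Details on small weights

*Proof of Theorem 10.* The notation in this proof is independent of §5.

**The circuit.** Use no pump, equal first-place shares, and $\varepsilon=10^{-3}$. For $1\le k\le K$, level $k$ consists of four switches $x_{k1},x_{k2},x_{k3},y_k$, wired into a cycle. In addition, wire each $y_j$ to and from every switch of a higher level. Put $n_e=4^k$ for $e=x_{ki}$ and $n_e=2\cdot4^k$ for $e=y_k$.

Let $\lambda=\eta\,4^{-K}/2$ and $\kappa=\lambda^4$. Give each wire within a level weight $\lambda$. Give the two wires between $y_j$ and a higher switch $e$ weights $\lambda^2$ and $\lambda^2n_e$.

Let $Z$ be $2/\kappa$ times the number of cycles. Choose $\theta=2^{-\operatorname{poly}(K)}\le\delta$ with $Z\theta^{0.01}\le\varepsilon/m^2$, and start each switch $e$ at weight $\theta^{n_e}$. Proposition 4 gives a full-circulation profile with a convergent orbit. The matrix has bit length $2^{O(K)}$, and the ballot frequencies come from solving one linear system. So there are $2^{2^{O(K)}}$ voters.

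**The rates.** Use the time $t=\kappa n$ and interpolate linearly. Each weight changes by a factor $1\pm Z\theta$ per step, so (1) gives $-x_e'=(1\pm2\varepsilon)\kappa^{-1}\sum_{C\ni e}[C]$. Define
$$J_k(t)=\log\frac1\theta+\int_0^t\sum_{j<k}y_j,\qquad v_k=\exp(-4^kJ_k).$$

Let $e$ be a switch of level $k$. A cycle through $e$ that visits a lower level contains some $y_j$ with $j<k$, since only the switches $y_j$ are wired upwards. Such cycles with more than two switches contribute at most $Z\theta J_k'$ to $-x_e'/x_e$. Together with the two-switch cycles, they contribute $(1\pm0.01)n_eJ_k'$. In particular,
$$x_{ki}\le v_k^{0.99},\qquad y_k\le v_k^{1.98},$$
and every switch of a higher level has weight at most $v_k^{3.96}$.

**Survival.** The only other cycle through $x=x_{ki}$ is the cycle of level $k$, and $x_{k1}x_{k2}x_{k3}y_k\le-2y_k'$. As long as $x\ge v_k^{1.01}/2$, we have $x\ge y_k^{0.52}/2$. During that time, this cycle lowers $\log x$ by at most
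$$8\int y_k^{-0.52}(-y_k')\,dt\le17\,y_k(0)^{0.48}<\log2.$$
So $x_{ki}\ge v_k^{1.01}/2$ for all time.

If $J_k$ is bounded, the three $x_{ki}$ therefore have positive limits. Then $y_k$ decays exponentially, and $J_{k+1}$ is bounded. Since $J_1$ is constant, every $J_k$ is bounded and every $x_{ki}$ survives.

**Smallness.** The cycles through $y_k$ that avoid lower levels contribute at most $2v_k^{2.97}+Zv_k^{3.96}\le v_k^{2.9}$ to $-y_k'/y_k$. Thus
$$y_k\ge v_k^{2.02}e^{-I_k},\qquad\text{where }I_k(t)=\int_0^tv_k^{2.9}.$$
As $v_k$ is bounded below, there are times $\tau_k<\tau_k'$ at which $I_k$ equals $1$ and $2$. As $v_{k+1}\le v_k/2$, we have $\tau_{k+1}\ge\tau_k'$. Since $v_k$ is non-increasing,
$$J_{k+1}(\tau_{k+1})\ge\int_{\tau_k}^{\tau_k'}y_k\,dt\ge e^{-2}\int_{\tau_k}^{\tau_k'}v_k^{-0.88}\,dI_k\ge e^{-2}v_k(\tau_k)^{-0.88}\ge e^{J_k(\tau_k)}.$$
Since $J_1\ge1$, we get $J_K(\tau_K)\ge\operatorname{tow}(K-1)$. Therefore
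$$0<\lim_{t\to\infty}x_{K1}(t)\le v_K(\tau_K)^{0.99}\le e^{-J_K(\tau_K)}\le\frac1{\operatorname{tow}(K)}.\qquad∎$$
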